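# Projected Gauss–Seidel Is Worst-Case Optimal among Monotone Schemes for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—For linear complementarity problems with an M-matrix, projected Gauss–Seidel is known to be the fastest SAOR method in the monotone range $0<\gamma\le\omega\le1$. We prove that, in the worst case and up to a constant factor, it is the fastest of all monotone schemes. A monotone scheme is any program without branching, depending arbitrarily on the matrix, whose operations are convex nondecreasing functions of two values. For every $\kappa\ge2^{14}$ and every accuracy $\delta\le\kappa^{-C}$, with $C$ an absolute constant, we give a symmetric M-matrix with $m$ nonzero entries and Jacobi spectral radius $1-1/\kappa$ with the following property. A monotone scheme needs $\Omega(m\kappa\ln(1/\delta))$ operations to reach accuracy $\delta$ for all vectors $q$ in the unit cube. Gauss–Seidel attains this bound, whereas $O(m\ln(1/\delta))$ operations suffice for the same matrix once subtraction is allowed. A matching bound is proved for the asymptotic convergence factor of stationary one-step monotone iterations.

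**Index Terms**—linear complementarity problem, M-matrix, SAOR method, Gauss–Seidel method, monotone convergence, lower bound

## I. INTRODUCTION

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(M,q)$ asks for $z\in R^n$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$

If $M$ is a nonsingular M-matrix, (1.1) has a unique solution $z^*(q)$. This case includes many discretized obstacle and optimal stopping problems [1].

Projected relaxation for (1.1) was developed by Cryer [2], Mangasarian [3] and Ahn [4]. Later variants include multisplitting [5], MAOR [6] and GAOR [7] methods. Han, Yuan and Jiang [8] introduced two SAOR formats and studied their monotone convergence for $0<\gamma\le\omega\le1$. Their Theorem 4.4 singles out $\gamma=\omega=1$, which is projected Gauss–Seidel, as the fastest choice in this range. They infer that better parameters should be sought outside it.

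Comparison theorems of this kind rank the members of one family. They leave open whether some other order-preserving method could be much faster, perhaps by using auxiliary variables, several levels, or precomputed inverses and powers. If the Jacobi matrix has spectral radius $1-1/\kappa$, the question is whether monotonicity itself can force about $\kappa$ sweeps per digit.

In this paper we show that it can. Theorem 2.1 gives a sharp worst-case lower bound, at polynomially small accuracy, for all branch-free programs built from convex nondecreasing operations. The hard matrices come from expander graphs and have at most $n^{1.001}$ nonzero entries. With a bounded number of nonzero entries per row, the bound is sharp up to a factor $\ln\kappa$ (Example 5.2). Programs that branch on $q$, such as pivoting methods, are not covered.

The closest earlier lower bounds are of two kinds.

- *The elementary step is prescribed and only the order of steps is free.* This is the setting of the bounds on toppling moves in [9,10], and of Eppstein's proof that Bellman–Ford is optimal or nearly optimal among non-adaptive relaxation sequences [11]. Our Lemma 4.1 is a statement of this type. Most of our work goes into reducing an arbitrary monotone program to it.
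- *General circuits are allowed, but for other problems.* Jukna and Schnitger [12] treat $(\min,+)$ circuits for shortest walks. Hertrich and Loho [13] bound the size of input-convex networks, which are essentially our schemes with sums and maxima, by extension complexity. Each component of $z^*(q)$ is the value of a linear program with $2n$ inequalities, so that bound is at most linear here. Hertrich and Stargalla [14] prove exponential bounds for the exact computation of certain combinatorial optima, including a case where subtraction gives polynomial size.

We know of no earlier lower bound on the convergence rate of general monotone programs for (1.1). Outside this class, Chen, Peng and Wang [15] solve the problem with a graph Laplacian in nearly linear time.

We use the following notation. The components of a vector $u$ are $u(y)$, and $u(Y)=\sum_{y\in Y}u(y)$. The positive part of $u$ is $u_+$. Inequalities are componentwise. We write $e_y$ for a unit vector, $\mathbf 1$ for the vector of ones and $\mathbf 1_Y$ for the indicator of $Y$. The spectral radius of $A$ is $\rho(A)$, and $m$ is the number of nonzero entries of $M$.

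**Lemma 1.1.** Let $M=I-\mu P$, where $P$ is stochastic with zero diagonal and $\mu=1-1/\kappa\in(0,1)$. Then

1. $z^*(q)$ is the unique fixed point of $z\mapsto(\mu Pz-q)_+$;
2. $z^*(q)$ is nonincreasing in $q$, and $\|z^*(q)-z^*(q')\|_\infty\le\kappa\|q-q'\|_\infty$;
3. a projected Gauss–Seidel sweep multiplies the maximum-norm error by at most $\mu$.

These standard facts hold because each component of the map in (1) is nondecreasing and $\mu$-Lipschitz in $z$ for the maximum norm.

**Lemma 1.2** [16]. Let $p,r\equiv1\pmod4$ be distinct primes, with $r>2\sqrt p$ and $p$ a square modulo $r$. There is a $(p+1)$-regular graph with $r(r^2-1)/2$ vertices and girth at least $2\log_pr$, whose adjacency eigenvalues other than the simple eigenvalue $p+1$ have modulus at most $2\sqrt p$.

**Lemma 1.3** (Linnik; see [17, Ch. 18]). There is an absolute constant $C_0$ such that, for every integer $Q\ge2$, some prime $r\le Q^{C_0}$ satisfies $r\equiv1\pmod Q$.

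## II. MONOTONE SCHEMES FOR LCP(M,q)

**Definition 1.** An *input* is a component of $z$ or any affine function of $q$. A *monotone scheme of cost $s$* is a list of functions $F_1,\dots,F_s$ of $(z,q)$, called *steps*, of the form

$$F_v=\varphi_v(F_u,F_w).$$

Here $F_u,F_w$ are inputs or earlier steps, and $\varphi_v:R^2\to R$ is convex and nondecreasing in each argument. The *output* is a vector $f(z,q)\in R^n$ whose components $f_x$ are inputs or steps. The scheme may depend on $M$ in any way.

The basic examples of steps are nonnegative linear combinations and maxima.

**Definition 2.** A scheme is *$\delta$-consistent* if

$$\|f(z^*(q),q)-z^*(q)\|_\infty\le\delta\qquad\text{whenever }\|q\|_\infty\le1.$$

We consider two ways of using a scheme.

**Format I (monotone $\delta$-solver).** Choose a $\delta$-consistent scheme that does not use $z$. Return $f(q)$.

**Format II (stationary monotone iteration).** Choose a $0$-consistent scheme and a vector $z^0$. Compute $z^{k+1}=f(z^k,q)$ for $k=0,1,\dots$.

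**Remark.**

(1) Let $M=D-L-U$ be the usual splitting of an M-matrix, and put $\theta=\omega(2-\omega)$. The first SAOR format of [8] is

$$z^{k+1}=\Big((1-\theta)z^k+D^{-1}\big[\gamma Lz^{k+1}+(\theta-\gamma)Lz^k+\theta Uz^k-\theta q\big]\Big)_+,$$

and the second exchanges $L$ and $U$. For $0<\gamma\le\omega\le1$, a sweep is a $0$-consistent monotone scheme of cost at most $2m$. A Gauss–Seidel sweep costs at most $m$.

(2) Format I includes finite runs of such sweeps with varying orders and parameters, and multisplitting or two-stage methods built from them. It allows auxiliary variables, smoothed projections, and multiplication by precomputed nonnegative matrices. Precomputation is not charged.

(3) The solution $-M^{-1}q$ of the linear system is available at no cost. The lower bounds are therefore caused by the complementarity condition.

Our main result is the following.

**Theorem 2.1.** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2^{14}$ and $0<\delta\le\kappa^{-C}$. There is a symmetric nonsingular M-matrix of order $n\le1/\delta$, with $m\le n^{1.001}$ and Jacobi spectral radius $1-1/\kappa$, such that:

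1. Every monotone $\delta$-solver costs at least $c\,m\kappa\ln(1/\delta)$. Projected Gauss–Seidel gives one of cost at most $C\,m\kappa\ln(1/\delta)$.
2. For every stationary monotone iteration of cost $s\ge1$ per iteration, there is a $q$ such that
$$\limsup_{k\to\infty}\|z^k-z^*(q)\|_\infty^{1/k}\ge1-\frac{Cs}{m\kappa}\qquad\text{for all }z^0>z^*(q).$$
Projected Gauss–Seidel has $s\le m$ and factor at most $1-1/\kappa$ for all $q$.
3. If the steps may be maxima and linear combinations with coefficients of either sign, accuracy $\delta$ for all $\|q\|_\infty\le1$ is reached with at most $C\,m\ln(1/\delta)$ steps.

The proof is completed in Section V. It uses the following matrices.

**Definition 3.** Let $G$ be a $d$-regular graph on $\{1,\dots,n\}$, and let $P$ be its adjacency matrix divided by $d$. Put $B=n^{1/2000}$, $\lambda=2/\sqrt d$ and $\mu=1-1/\kappa$. We call $M=I-\mu P$ a *test matrix* if $d$ and $\kappa$ lie in $[2^{14},B]$ and

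$$\|P-\mathbf 1\mathbf 1^T/n\|_2\le\lambda,\qquad\operatorname{girth}(G)\ge\tfrac23\log_dn.$$

A test matrix is a symmetric nonsingular M-matrix with $m=n(d+1)$. We fix the parameters

$$\ell=\lceil120\log_dB\rceil,\quad T=\lfloor\tfrac12\kappa\ln B\rfloor,\quad N=\lfloor T/4\rfloor,\quad V=\lceil B^7\rceil.$$

Since $\lambda\le\min\{1/64,d^{-1/3}\}$ and $\ell\le121\log_dB$, we have

$$\lambda^\ell\le B^{-40},\quad d^\ell\le B^{121},\quad\operatorname{girth}(G)>10\ell,\quad P^t(x,y)\le1/n+\lambda^t, \tag{2.1}$$

$$\mu^T\ge1/B,\quad T\le B^2,\quad N\ge\tfrac1{10}\kappa\ln B\ge4\ell,\quad N/\ell\ge\kappa\ln d/1210. \tag{2.2}$$

## III. LINEARIZATION OF A MONOTONE SCHEME

In Sections III and IV, $M$ is a test matrix. Up to and including Theorem 4.5, $f$ is an $n^{-7}$-consistent monotone scheme of cost

$$s\le c_0\,m\kappa\ln d,\qquad c_0=2^{-50}. \tag{3.1}$$

In particular $s\le nB^3$.

We linearize $f$ at a solution whose zero set encloses a sparse set of vertices. Small changes of the data at enclosed vertices do not affect the solution. This will force every step that matters to be concentrated on $V$ vertices.

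**Test points.** Consider the following points $(z,q)$:

$$p_0=(0,0),\qquad p_y=(e_y,-Me_y),\qquad p'_y=(0,e_y).$$

Each has the form $(z^*(q),q)$ with $\|q\|_\infty\le1$. For a function $\Phi(z,q)$, define the vectors $a[\Phi]=(\Phi(p_y))_y$, $g[\Phi]=(\Phi(p'_y))_y$ and

$$\nu[\Phi]=a[\Phi]+Mg[\Phi]-(1+1/\kappa)\Phi(p_0)\mathbf 1.$$

Because $M=M^T$ and $M\mathbf 1=\mathbf 1/\kappa$, substitution gives

$$\nu[\Phi]=\nabla_z\Phi\qquad\text{if }\Phi\text{ is affine}. \tag{3.2}$$

**Choice of the zero set.** The *top set* of a vector consists of the indices of its $V$ largest components, with ties broken by index. For every step $F_v=\varphi_v(F_u,F_w)$, take the top set of $\nu[F_v]$ and the top sets of all vectors

$$g[F_v]-\alpha g[F_u]-\beta g[F_w],\qquad(\alpha,\beta)\in R^2.$$

The order of the components of the last vector is determined by the position of $(\alpha,\beta)$ relative to at most $n^2/2$ lines. So at most $n^4$ orders occur, and the total number of top sets is at most $s(n^4+1)\le n^6$.

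A random sample of $\lceil7(n/V)\ln n\rceil$ vertices misses a given top set with probability at most $n^{-7}$. Hence some set $K_0$ of at most this size meets all of them. Let $K$ consist of $K_0$ and all its neighbours, and let $S$ be the complement of $K$. Then

$$|K|\le(d+1)|K_0|\le nB^{-4}.$$

Put

$$p^*=(z^*,q^*)=\frac1{n+1}\Big(p_0+\sum_{y\in S}p_y+\sum_{y\in K}p'_y\Big).$$

We have $z^*=\mathbf 1_S/(n+1)$ and $Mz^*+q^*=\mathbf 1_K/(n+1)$. Thus $z^*=z^*(q^*)$, and $\|q^*\|_\infty\le1$.

**Linearization.** For each step, choose an affine minorant

$$\varphi_v(\xi,\xi')\ge\gamma_v+\alpha_v\xi+\beta_v\xi'$$

that is exact at $(F_u(p^*),F_w(p^*))$. Monotonicity gives $\alpha_v,\beta_v\ge0$. Set $\Lambda_u=F_u$ for inputs, and $\Lambda_v=\gamma_v+\alpha_v\Lambda_u+\beta_v\Lambda_w$ for steps.

By induction, $\Lambda_v$ is affine, $A_v=\nabla_z\Lambda_v$ is nonnegative, and $R_v=F_v-\Lambda_v$ is nonnegative and vanishes at $p^*$. A subscript $x$ will refer to the input or step that forms the output $f_x$. The matrix $A\ge0$ with rows $A_x^T$ satisfies

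$$f(z,q^*)\ge f(z^*,q^*)+A(z-z^*)\qquad\text{for all }z. \tag{3.3}$$

For each step $v$, introduce a *leaf* $v^\circ$ with

$$R_{v^\circ}=F_v-\gamma_v-\alpha_vF_u-\beta_vF_w\ge0,\qquad A_{v^\circ}=0.$$

For inputs, steps and leaves, put $a_v=a[R_v]\ge0$ and $g_v=g[R_v]\ge0$. Both vanish for inputs. For a step we have

$$(A_v,a_v,g_v)=\alpha_v(A_u,a_u,g_u)+\beta_v(A_w,a_w,g_w)+(A_{v^\circ},a_{v^\circ},g_{v^\circ}), \tag{3.4}$$

and (3.2) gives, for inputs and steps,

$$A_v+a_v+Mg_v=\nu[F_v]+(1+1/\kappa)R_v(p_0)\mathbf 1. \tag{3.5}$$

**The digraph of the scheme.** Let $\mathcal D$ have the steps and leaves as its nodes. A step $v$ has arcs to $u,w,v^\circ$ with weights $\alpha_v,\beta_v,1$, except that arcs to inputs are omitted. Then $\mathcal D$ is acyclic, with $2s$ nodes and at most $3s$ arcs.

- For a step $v$, let $h_v=(Mg_v)_+$ and let $H_v$ be the top set of $\nu[F_v]$.
- For a leaf $v$, let $h_v=g_v$ and let $H_v$ be the top set of $g_v$.

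Adding a constant to a vector does not change its top set. Hence every $H_v$ meets $K_0$.

Let $\mathcal P_x$ be the set of directed paths of $\mathcal D$ that start at the step $f_x$. It is empty if $f_x$ is an input. A path is *terminal* if it ends in a leaf. Suppose that $\sigma\in\mathcal P_x$ ends at $v$, and let $\operatorname{wt}(\sigma)$ be the product of its weights. Put

$$g_\sigma=\operatorname{wt}(\sigma)g_v,\qquad h_\sigma=\operatorname{wt}(\sigma)h_v,\qquad H_\sigma=H_v.$$

By (3.4), $g_\sigma$ is the sum of $g_\tau$ over the terminal paths $\tau$ that extend $\sigma$. Likewise $g_x$ is the sum over all terminal paths.

**Theorem 3.1.** For every $x\in S$:

1. $A_x+a_x+Mg_x=e_x+\varepsilon_x$, where $\|\varepsilon_x\|_1\le8n^{-5}$; moreover $a_x(S)\le8n^{-5}$;
2. $\displaystyle\sum_{\sigma\in\mathcal P_x}\ \sum_{y\notin H_\sigma}h_\sigma(y)\le n^{-2}$.

**Proof.** Write $\delta_0=n^{-7}$. At all test points and at $p^*$, the function $f_x$ differs from the coordinate function $z(x)$ by at most $\delta_0$. Sum $R_x$ over the $n+1$ points whose mean is $p^*$. Since $\Lambda_x$ is affine and $\Lambda_x(p^*)=f_x(p^*)$, we obtain

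$$R_x(p_0)+a_x(S)+g_x(K)\le2(n+1)\delta_0\le3n\delta_0. \tag{3.6}$$

Applying (3.2) to $z(x)$ gives $\|\nu[f_x]-e_x\|_\infty\le5\delta_0$. By (3.5) and (3.6),

$$\|\varepsilon_x\|_1\le n(5\delta_0+6n\delta_0)\le7n^2\delta_0.$$

This proves (1).

For (2), put $\psi_v=(A_v+a_v+g_v)(K_0)$. We claim that

$$h_v(y)\le\psi_v\qquad\text{for }y\notin H_v. \tag{3.7}$$

Choose $y'\in H_v\cap K_0$. For a leaf, $g_v(y)\le g_v(y')\le\psi_v$. For a step, (3.5) and $Mg_v\le g_v$ give

$$(Mg_v)(y)\le(A_v+a_v+Mg_v)(y)\le(A_v+a_v+Mg_v)(y')\le\psi_v.$$

This proves (3.7).

All neighbours of $K_0$ lie in $K$, and $x\notin K_0$. So (1) and (3.6) give

$$\psi_x=\varepsilon_x(K_0)+\mu(Pg_x)(K_0)\le7n^2\delta_0+g_x(K)\le8n^{-5}.$$

Among the paths that end at a fixed node $v$, none extends another. By (3.4) and nonnegativity, the sum of $\operatorname{wt}(\sigma)\psi_v$ over these paths is at most $\psi_x$. By (3.7), the sum in (2) is at most $2s\cdot n\cdot8n^{-5}\le n^{-2}$. ∎

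## IV. MONOTONE CONVERGENCE ANALYSIS

We now bound $\rho(A)$ from below. We represent the linearized scheme by a random walk, and show that the scheme can rarely follow this walk for $T$ moves.

Let $\tilde G$ be the $d$-regular tree that covers $G$. A walk $(X_t)$ in $G$ lifts to a walk $(\tilde X_t)$ in $\tilde G$. By (2.1), distinct lifts of one vertex are more than $10\ell$ apart. In particular, a path of length at most $5\ell$ in $\tilde G$ projects to the unique shortest path between its ends in $G$.

**Lemma 4.1.** Let $\Sigma$ be a list of at most $2^{-33}ndN$ directed edges of $G$. Let $X_0,\dots,X_T$ be a simple random walk with $X_0$ uniform, and let $\Gamma$ be the projection of the shortest path from $\tilde X_0$ to $\tilde X_T$. Let $\mathcal E$ be the event that either $\Gamma$ has fewer than $N+4\ell$ edges, or its edges numbered $2\ell+1,\dots,2\ell+N$ form a subsequence of $\Sigma$. Then $\Pr(\mathcal E)\le2\cdot4^{-N}$.

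**Proof.** We have $N+4\ell\le T/2$. If $\Gamma$ is shorter than $T/2$, more than $T/4$ moves go towards $\tilde X_0$. Each move does so with conditional probability at most $1/d$. So this case has probability at most $2^Td^{-T/4}\le4^{-N}$.

Cut $\Sigma$ into $N$ consecutive, possibly empty blocks of at most $2^{-32}nd$ edges. For a block $W$, let $P_W$ keep the entries of $P$ that correspond to edges in $W$. Call a row or column *heavy* if it has more than $2^{-16}d$ nonzero entries. There are at most $2^{-16}n$ heavy rows and at most $2^{-16}n$ heavy columns.

Split $P_W$ into three parts. By the inequality $\|Q\|_2^2\le\|Q\|_1\|Q\|_\infty$, the part in light rows has norm at most $2^{-8}$. So does the part in heavy rows and light columns. The remaining part is dominated entrywise by a submatrix of $P$ of norm at most $2^{-16}+\lambda$. Hence $\|P_W\|_2\le1/32$.

A walk of length $N$ that is a subsequence of $\Sigma$ uses a nondecreasing sequence of blocks $W_1,\dots,W_N$. There are at most $4^N$ such sequences. Each accounts for at most

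$$d^N\mathbf 1^TP_{W_1}\cdots P_{W_N}\mathbf 1\le nd^N32^{-N}$$

walks. By the symmetry of the tree, $\Gamma$ is a uniform non-backtracking walk given its length. The indicated $N$ edges are then uniform among $nd(d-1)^{N-1}\ge n(d/2)^N$ walks. They form a subsequence of $\Sigma$ with probability at most $4^{-N}$. ∎

**A coloured walk.** Fix $x\in S$ and a lift $\tilde x$. A particle starts according to the finite measure $e_x+(\varepsilon_x)_+$, and masses and expectations refer to this measure. The unit mass $e_x$ is its *main part*.

At each time $t$ the particle either receives a *colour* $\tau_t$, which is a terminal path in $\mathcal P_x$, or *retires*. A retired particle keeps moving but is never coloured again. After this decision, and independently of the past, the particle dies with probability $1/\kappa$. Otherwise it moves to a uniformly chosen neighbour.

The particle *enters* a terminal path whenever it receives that path as its colour. It enters a nonterminal path $\sigma$ at time $t$ if $\tau_t$ extends $\sigma$, and either $t=0$ or $\tau_{t-1}$ does not extend $\sigma$.

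The next construction combines the stopping rule with prescribed exit frequencies (see Lovász and Winkler [18]) with the usual greedy transport on a tree.

**Lemma 4.2.** The colours can be assigned so that:

1. the mass that retires at $y$ is $b_x(y)$, where $b_x=A_x+a_x+(-\varepsilon_x)_+$;
2. the expected number of entries into $\sigma$ at the vertex $y$ is $h_\sigma(y)$.

**Proof.** Fix $y$. Give each terminal path $\tau$ the supply $\mu(Pg_\tau)(y)$ and the demand $g_\tau(y)$. Process the paths of $\mathcal P_x$ in order of decreasing length. At $\sigma$, match as much unmatched supply and demand as possible among the terminal paths that extend $\sigma$. The demand that remains unmatched among them is then exactly $(Mg_\sigma)_+(y)$.

Finally add a starting supply $(e_x+(\varepsilon_x)_+)(y)$ and a retirement demand $b_x(y)$. By Theorem 3.1(1), total supply equals total demand, so the matching can be completed.

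Consider a particle that starts at $y$, or arrives there with colour $\tau$. Give it a new colour, or retire it, with probabilities proportional to the amounts matched to the corresponding supply. If that supply is zero, retire it.

Let $\hat g_\tau(y)$ be the expected number of times that colour $\tau$ is received at $y$. The expected number of arrivals at $y$ with colour $\tau$ is $\mu(P\hat g_\tau)(y)$. So $(\hat g_\tau)$ is a fixed point of an affine map whose linear part has $\ell_1$-norm at most $\mu<1$. The family $(g_\tau)$ is also a fixed point, because every demand is met. Hence $\hat g_\tau=g_\tau$.

The expected number of transitions of each kind therefore equals the corresponding matched amount. Both assertions follow. ∎

**Regular histories.** Call the following ordered pairs of vertices *forbidden*.

- For an arc $(v,w)$ of $\mathcal D$: every pair in $H_v\times H_w$ at distance at least $\ell$.
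- For a node $v$ and $y,y'\in H_v$ with $2\ell\le\operatorname{dist}(y,y')<4\ell$: the pair $(y'',y)$, where $y''$ lies at distance $\ell$ from $y$ on the shortest path from $y$ to $y'$.

There are at most $5sV^2\le nB^{18}$ forbidden pairs. Each is at distance at least $\ell$, and the collection does not depend on $x$.

A *history* up to time $t$ records whether the particle belongs to the main part, and its positions and colours at times $0,\dots,t$. We consider only histories of positive mass. A history is *regular* if:

- (R1) the particle belongs to the main part, and every entry into a path $\sigma$ occurs in $H_\sigma$;
- (R2) no pair $(X_{t'},X_{t''})$ with $t'\le t''\le t$ is forbidden;
- (R3) $\operatorname{dist}(X_{t'},X_{t''})\ge\ell$ whenever $t'+9\ell\le t''\le t$.

Suppose that a regular history enters $\sigma$ at its last time $t$. Let $v_0,\dots,v_k$ be the nodes of $\sigma$, and let $\sigma_i$ be the initial part of $\sigma$ that ends at $v_i$. Let $t_i$ be the time of the last entry into $\sigma_i$. Then $0=t_0\le t_1\le\dots\le t_k=t$. Put $y_i=X_{t_i}$ and $\tilde y_i=\tilde X_{t_i}$, where $\tilde X_0=\tilde x$.

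**Lemma 4.3.**

1. $\operatorname{dist}(\tilde y_i,\tilde y_{i+1})<\ell$ for $0\le i<k$.
2. If two regular histories enter the same path at their last times, their final lifted positions are less than $2\ell$ apart.

**Proof.** By (R1), $y_i\in H_{v_i}$. By (R2), $\operatorname{dist}(y_i,y_{i+1})<\ell$. By (R3), $t_{i+1}-t_i<9\ell$. So $\tilde y_{i+1}$ is within $9\ell$ of $\tilde y_i$, while some lift of $y_{i+1}$ is at distance less than $\ell$ from $\tilde y_i$. These two lifts must coincide, which proves (1).

For (2), let $\tilde y_i$ and $\tilde y_i'$ belong to the two histories. Both sequences start at $\tilde x$. Suppose that $i$ is the first index at which they are at least $2\ell$ apart. By (1), they are less than $4\ell$ apart.

On the tree path between $\tilde y_i$ and $\tilde y_i'$, take the point closest to $\tilde x$. It is at distance at least $\ell$ from one end, say $\tilde y_i$. The point of this path at distance $\ell$ from $\tilde y_i$ then lies on the tree path from $\tilde x$ to $\tilde y_i$. So the first history visited it before time $t_i$. Since $y_i,y_i'\in H_{v_i}$, that history contains a forbidden pair of the second kind. This contradicts (R2). ∎

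**Lemma 4.4.** Let $\pi_x$ be the probability, within the main part, that the particle is alive and coloured at time $T$. Then

$$\sum_{x\in S}\pi_x\le nB^{-10}.$$

**Proof.** *Irregular histories.* Let $\eta_x$ be the mass of particles whose history becomes irregular during their lifetime. By Theorem 3.1 and Lemma 4.2, violations of (R1) have mass at most $8n^{-5}+n^{-2}$.

For (R2) and (R3), average the main part over all starting vertices. By (2.1), a given forbidden pair occurs an expected number of at most $(\kappa/n)\,\kappa(1/n+\lambda^\ell)$ times. So (R2) fails with probability at most $2B^{-20}$. A ball of radius $\ell-1$ has at most $d^\ell$ vertices. So (R3) fails with probability at most $\kappa^2d^\ell(1/n+\lambda^{9\ell})\le2B^{-237}$. Hence

$$\frac1n\sum_{x\in S}\eta_x\le3B^{-20}. \tag{4.1}$$

*Anchors.* For each node $v$, choose an *anchor* $o_v\in H_v$ that maximizes $h_v$ on $H_v$. It does not depend on $x$. Write $o_\sigma=o_v$ if $\sigma$ ends at $v$. Call $\sigma\in\mathcal P_x$ *anchored* if some regular history enters $\sigma$ at $o_\sigma$.

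Let $\mathcal U$ be the set of unanchored paths all of whose proper initial parts are anchored. Suppose that a particle stays regular and receives a colour with an unanchored initial part. Then it has entered some $\sigma\in\mathcal U$ in $H_\sigma$. By Lemma 4.2, such particles have mass at most

$$\sum_{\sigma\in\mathcal U}h_\sigma(H_\sigma)\le V\sum_{\sigma\in\mathcal U}h_\sigma(o_\sigma).$$

The last sum is the expected number of entries into paths of $\mathcal U$ at their anchors. Such entries occur only when the history is irregular. At most one occurs at a time, because no member of $\mathcal U$ extends another. From its first irregular time on, a particle is alive at $\kappa$ times on average. So the mass in question is at most $V\kappa\eta_x$.

*A fixed list of edges.* List the arcs $(v,w)$ of $\mathcal D$ by decreasing step number $v$. Whenever $\operatorname{dist}(o_v,o_w)<5\ell$, write down the directed edges of the shortest path from $o_v$ to $o_w$. The resulting list $\Sigma$ does not depend on $x$. By (2.2), (3.1) and $m\le2nd$, its length is at most

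$$15s\ell\le2^{-33}ndN.$$

Consider a regular history that has a colour $\tau$ at time $T$, and suppose that $\tau$ and all its initial parts are anchored. Use the notation of Lemma 4.3 with $\sigma=\tau$, so that $\tilde y_0=\tilde X_0$ and $\tilde y_k=\tilde X_T$. By that lemma, each $o_{v_i}$ has a lift $\tilde o_i$ with

$$\operatorname{dist}(\tilde o_i,\tilde y_i)<2\ell,\qquad\operatorname{dist}(\tilde o_i,\tilde o_{i+1})<5\ell.$$

Join $\tilde o_0,\dots,\tilde o_k$ by shortest paths. This gives a walk in $\tilde G$ whose projection is a subsequence of $\Sigma$.

Consider the path from $\tilde X_0$ to $\tilde X_T$. Each of its edges, other than the first $2\ell$ and the last $2\ell$, separates $\tilde o_0$ from $\tilde o_k$. The walk just constructed crosses all these edges forwards, and the first crossings occur in order. Thus the event $\mathcal E$ of Lemma 4.1 occurs.

Combining the three parts with (4.1), we obtain

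$$\frac1n\sum_{x\in S}\pi_x\le(1+V\kappa)\,3B^{-20}+2\cdot4^{-N}\le10B^{-12}\le B^{-10}.\qquad∎$$

**Theorem 4.5.** Let $M$ be a test matrix, and let $f$ be an $n^{-7}$-consistent monotone scheme of cost at most $c_0m\kappa\ln d$. Then the matrix $A$ in (3.3) satisfies

$$\rho(A)\ge n^{-1/1000}.$$

**Proof.** Let $\varrho>\rho(A)$ and $\xi=\sum_{k\ge0}(A/\varrho)^k\mathbf 1$. Then $\xi>0$ and $A\xi\le\varrho\xi$. Let $Y$ consist of $\lceil nB^{-3}\rceil$ vertices at which $\xi$ is smallest. Since $|K|\le|Y|/B$,

$$\frac1{|Y|}\sum_{t=1}^T\mathbf 1_Y^TP^t\mathbf 1_{Y\cup K}\le\frac{2T|Y|}n+\frac{\sqrt2\,\lambda}{1-\lambda}\le\frac18.$$

So for at least three quarters of the vertices $x\in Y$, a simple random walk from $x$ avoids $Y\cup K$ at times $1,\dots,T$ with probability at least $1/2$. By Lemma 4.4, at most $nB^{-8}$ vertices of $S$ have $\pi_x>B^{-2}$. We can therefore choose $x\in Y\cap S$ with this avoidance property and with $\pi_x\le B^{-2}$.

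With probability at least $\mu^T/2\ge1/(2B)$, the main particle from $x$ lives until time $T$ and avoids $Y\cup K$ at times $1,\dots,T$. Unless it is coloured at time $T$, it then retires in the set $Z=\{x\}\cup(S\setminus Y)$. By Lemma 4.2 and Theorem 3.1,

$$A_x(Z)\ge b_x(Z)-16n^{-5}\ge\frac1{2B}-\frac1{B^2}-16n^{-5}\ge B^{-2}.$$

On $Z$ we have $\xi\ge\xi(x)$. Hence $\varrho\,\xi(x)\ge(A\xi)(x)\ge B^{-2}\xi(x)$. Letting $\varrho$ decrease to $\rho(A)$ completes the proof. ∎

**Corollary 4.6.** Let $M$ be a test matrix.

1. For $\delta\le n^{-7}$, every monotone $\delta$-solver costs more than $c_0m\kappa\ln d$.
2. For every stationary monotone iteration of cost $s\ge1$ per iteration, there is a $q$ such that
$$\limsup_{k\to\infty}\|z^k-z^*(q)\|_\infty^{1/k}\ge1-\frac{s\log_dn}{c_0m\kappa}\qquad\text{for all }z^0>z^*(q).$$

**Proof.** A scheme that does not use $z$ has $A=0$, so (1) follows from Theorem 4.5.

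In (2) we may assume $s\le c_0m\kappa\ln d$, since otherwise the right side is negative. Put $j=\lfloor c_0m\kappa\ln d/s\rfloor$. The $j$-fold iterate of the scheme is $0$-consistent and satisfies (3.1). Apply Theorem 4.5 to it and take $q=q^*$. By (3.3) and $A\ge0$,

$$z^{kj}-z^*\ge A^k(z^0-z^*)\ge\min_y\,(z^0-z^*)(y)\cdot A^k\mathbf 1.$$

Since $\|A^k\mathbf 1\|_\infty\ge\rho(A)^k$, the upper limit is at least

$$\rho(A)^{1/j}\ge1-\frac{\ln n}{1000j}.$$

It remains to use $j\ge c_0m\kappa\ln d/(2s)$. ∎

## V. EXAMPLES AND OPERATION COUNTS

We first show that test matrices are easy once subtraction is allowed. We then construct them and prove Theorem 2.1. All counts in this section are proved bounds.

**Theorem 5.1.** Let $M$ be a test matrix and $0<\delta\le n^{-7}$. There is a branch-free program of $O(m\ln^2(1/\delta)/\ln d)$ steps, each a maximum or a real linear combination of two values, that computes $z^*(q)$ with maximum-norm error at most $\delta$ for all $\|q\|_\infty\le1$.

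**Proof.** Write $\bar z$ for the mean of the components of $z$. For $t\in R$, put

$$\Psi_t(z)=\big(\mu Pz+\mu(t-\bar z)\mathbf 1-q\big)_+.$$

This map costs $O(m)$ steps and contracts the Euclidean norm by the factor $\lambda$. Let $z_t$ be its fixed point. For $|t|\le\kappa$, applying $\Psi_t$ to the zero vector $J$ times gives $z_t$ with error at most $\eta=2\kappa\sqrt n\,\lambda^J$.

Put $\chi(t)=\bar z_t-t$, and let $t^*\in[0,\kappa]$ be the mean of $z^*(q)$. By Lemma 1.1, $z_t=z^*(q+\mu\chi(t)\mathbf 1)$. The same lemma shows that $t^*-t$ lies between $\chi(t)$ and $(1+\kappa\mu)\chi(t)=\kappa\chi(t)$. It also gives

$$\|z_t-z^*(q)\|_\infty\le\kappa|\chi(t)|\le\kappa|t-t^*|.$$

Start with $t_0=0$. To obtain $t_{k+1}$, add to $t_k$ the computed value of $\kappa\chi(t_k)$, truncated to the interval $[-\kappa2^{-k-1},\kappa2^{-k-1}]$. Truncation needs only maxima and changes of sign, and it keeps $|t_k|\le\kappa$.

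If $\chi$ were exact, the new error would be at most

$$\max\{|t_k-t^*|-\kappa2^{-k-1},\ \kappa2^{-k-1}\}.$$

The error in $\chi$ adds at most $\kappa\eta$. By induction, $|t_k-t^*|\le\kappa2^{-k}+k\kappa\eta$. So the computed approximation of $z_{t_k}$ differs from $z^*(q)$ by at most

$$\kappa^22^{-k}+(1+k\kappa^2)\eta.$$

This is at most $\delta$ for suitable $k=O(\ln(1/\delta))$ and $J=O(\ln(1/\delta)/\ln d)$. ∎

**Lemma 5.2.** There is an absolute constant $C_1$ with the following property. Let $p\equiv1\pmod4$ be prime, and suppose that $p+1$ and $\kappa$ lie in $[2^{14},t]$. Then there is a test matrix with this $\kappa$, with $d=p+1$, and with $t^{2000}\le n\le t^{C_1}$.

**Proof.** Apply Lemma 1.3 with $Q=4p\lceil t\rceil^{1000}$. The resulting prime satisfies $Q<r\le Q^{C_0}$ and $r\equiv1\pmod{4p}$. By quadratic reciprocity, $p$ is a square modulo $r$. The graph of Lemma 1.2 has $r^2\le n\le r^3$. Hence $B\ge t$, and all conditions of Definition 3 hold. ∎

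**Example 5.1 (proof of Theorem 2.1).** Put $t=\delta^{-1/(7C_1)}$. If $C$ is large enough, then $t\ge\kappa^2$, and the prime number theorem for arithmetic progressions gives a prime $p\equiv1\pmod4$ in $[\sqrt t,t-1]$. The test matrix of Lemma 5.2 satisfies

$$\delta\le n^{-7},\qquad\ln d\ge\frac{\ln(1/\delta)}{14C_1},\qquad\log_dn\le2C_1,\qquad m\le n^{1.001}.$$

Corollary 4.6 gives the lower bounds in parts (1) and (2), and Theorem 5.1 gives part (3).

For $\|q\|_\infty\le1$, Lemma 1.1 gives $0\le z^*(q)\le\kappa\mathbf 1$. Started from the feasible vector $\kappa\mathbf 1$, projected Gauss–Seidel therefore reaches accuracy $\delta$ in $\lceil\kappa\ln(\kappa/\delta)\rceil$ sweeps, each of cost at most $m$. Its convergence factor is at most $1-1/\kappa$. This proves Theorem 2.1. ∎

**Example 5.2 (bounded row length).** Let $\kappa\ge2^{14}$, and take $p=65537$ and $t=8\kappa$ in Lemma 5.2. Every row of $M$ has $65539$ nonzero entries, and $n$ is polynomial in $\kappa$. For $\delta=n^{-7}$ we have $\ln(1/\delta)=\Theta(\ln\kappa)$. Corollary 4.6, Lemma 1.1 and Theorem 5.1 give the last column of Table I.

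TABLE I. PROVED BOUNDS FOR THE TWO EXAMPLES

| | Example 5.1 | Example 5.2 |
|---|---|---|
| Cost of any monotone $\delta$-solver | $\Omega(m\kappa\ln(1/\delta))$ | $\Omega(m\kappa)$ |
| Cost of projected Gauss–Seidel | $O(m\kappa\ln(1/\delta))$ | $O(m\kappa\ln\kappa)$ |
| Cost with subtraction | $O(m\ln(1/\delta))$ | $O(m\ln^2\kappa)$ |
| Worst-case factor of Format II with cost $s$ | $\ge1-O(s/(m\kappa))$ | $\ge1-O(s\ln\kappa/(m\kappa))$ |

## VI. CONCLUSION

The optimality of $\gamma=\omega=1$ in the monotone SAOR range extends, in the worst case and up to a constant factor, to all branch-free programs of convex nondecreasing operations. No such method can guarantee $o(\kappa)$ sweeps' worth of work per digit for all symmetric M-matrices, even with unlimited precomputation. On the matrices that show this, subtraction saves a factor of order $\kappa$.

Our constants are very large, and the result makes no claim about matrices from low-dimensional grids. We have not determined whether the factor $\ln\kappa$ for bounded row length can be removed, or whether the bound survives when minima are admitted as steps.
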